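# A Sharp Trade-off between Resolvent and Gradient Calls for Systems of Equilibrium Problems and Convex Minimization under Most-Violated Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the cost of finding a common solution of an arbitrary system of monotone equilibrium problems and a smooth constrained convex minimization problem in an infinite-dimensional Hilbert space. The system is accessed through the resolvent of a most violated member, and projections are not counted. After normalization, residual $\varepsilon$ and objective error $\varepsilon^2$ can be reached with $O(\varepsilon^{-2})$ system calls, or with $O(\varepsilon^{-1})$ gradient calls, but not with both. The two counts $N$ and $N_0$ must satisfy $NN_0^2\ge c\,\varepsilon^{-6}$, for all deterministic methods and for randomized methods with bounded queries. An explicit scheme attains the whole trade-off curve, and its repeated form converges strongly to the solution selected by the general iterative method. For a fixed finite system whose resolvents can be evaluated separately, a second scheme attains both orders at once.

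## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given bifunctions $F_k:C\times C\to\mathbb R$ indexed by an arbitrary set $\Gamma$, the system of equilibrium problems asks for $x\in C$ with
$$F_k(x,y)\ge0,\qquad\forall k\in\Gamma,\ \forall y\in C. \tag{1}$$
We write $EP(F_k)$ for the solution set of the $k$th problem. Together with (1) we consider
$$\text{minimize }\{f(x):x\in C\}, \tag{2}$$
where $f$ is convex and $\nabla f$ is $\nu$-inverse strongly monotone. Let $U$ be the solution set of (2), let $f^*$ be its optimal value, and assume that $\Omega=U\cap\bigcap_kEP(F_k)\ne\emptyset$.

In 2005, Combettes and Hirstoaga [2] treated countable systems (1) by means of resolvents. In 2006, Marino and Xu [3] introduced the general iterative method. Tian and Liu [4] applied it to (2) together with one equilibrium problem. The paper [1], our starting point, extended this to finite systems and proved strong convergence to the point $x^*\in\Omega$ satisfying
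$$\langle(\gamma V-\mu A)x^*,p-x^*\rangle\le0,\qquad\forall p\in\Omega, \tag{3}$$
where $A$ is strongly positive and $V$ is Lipschitzian. These results do not say how many resolvents and gradients a given accuracy requires.

Such counts are known for neighbouring problems. Lieder [5] found the exact residual rate of Halpern's iteration for one mapping. Samadi and Yousefian [6] minimized $f$ over the solutions of one monotone variational inequality, using $O(\varepsilon^{-2})$ evaluations of both the operator and the gradient. In 2016, Lan [7] showed that one method can call each of two oracles at its own optimal rate. This *separation of complexities* has since been obtained for variational inequalities [8], function-constrained problems [9] and saddle problems [10]. One would expect it to hold for (1) and (2) as well.

We show that it fails for large systems, and we find the law that replaces it. Let $T_k$ be the resolvent of $F_k$ with a fixed parameter $r_k>0$, and put
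$$\rho(x)=\sup_{k\in\Gamma}\|x-T_kx\|.$$
We call $x\in C$ an *$(\varepsilon,\delta)$-solution* if $\rho(x)\le\varepsilon$ and $f(x)-f^*\le\delta$. An infinite system cannot be checked member by member, so we use the classical most-violated control [11]. Two operations are counted:

- A *system call* at $x$ returns $T_kx$ for some $k$ with $\|x-T_kx\|\ge\rho(x)/2$.
- A *gradient call* at $x\in C$ returns $f(x)$ and $\nabla f(x)$.

Projections onto $C$, and onto its intersections with known half-spaces, are not counted.

Let $R$ bound the distance from the starting point to $\Omega$, and define
$$\eta=\sqrt{\nu\delta},\qquad s_N=\min\Big\{R,\ \max\Big\{\eta,\ \frac{\varepsilon^2\sqrt N}{R}\Big\}\Big\}. \tag{4}$$
Suppose that $\varepsilon,\eta\le R$ and that $H$ is infinite-dimensional. Theorem 10 shows that, up to absolute constants, $N$ system calls and $N_0$ gradient calls suffice if and only if
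$$N\gtrsim\frac{R^2}{\varepsilon^2}\qquad\text{and}\qquad N_0\gtrsim\frac{R^2}{\eta\,s_N}. \tag{5}$$
Necessity holds for deterministic methods and for randomized methods with bounded queries. When $\eta=\varepsilon$, an optimal number of system calls rules out any acceleration of the gradient steps, and full acceleration squares the number of system calls. We know of no earlier trade-off of this kind for common-solution problems.

Theorem 9 attains these rates together with strong convergence to the solution of (3), for arbitrary $\Gamma$. Theorem 12 shows that the trade-off disappears for a fixed finite system whose resolvents are available separately.

Our main scheme combines shrinking projections [12] with Lan's accelerated level method [13]. The lower bound uses the half-space construction of Nemirovski and Yudin [14] and Nesterov's chain function [15], flattened as in Woodworth and Srebro [16]. Its new ingredient is a family of monotone equilibrium problems that stay hidden from system calls while acting like integer constraints on approximate solutions.

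## 2. Preliminaries

Every bifunction $F=F_k$ is assumed to satisfy the usual conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [2]). *For $r>0$ and $x\in H$, exactly one point $z=T_r^Fx\in C$ satisfies $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F)$.*

Write $T_k=T_{r_k}^{F_k}$ and $D_k=I-T_k$. Firm nonexpansivity means that
$$\langle D_kx-D_ky,x-y\rangle\ge\|D_kx-D_ky\|^2. \tag{6}$$
Hence $\rho$ is finite and $1$-Lipschitz, and
$$\langle x-T_kx,p-T_kx\rangle\le0,\qquad\forall p\in EP(F_k). \tag{7}$$
Since $\nabla f$ is $(1/\nu)$-Lipschitz, for $x,y\in C$ we have
$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac{\|x-y\|^2}{2\nu}. \tag{8}$$

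**Lemma 2** (see [17]). *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 3** (see [18]). *Started at $x\in C$, the accelerated gradient projection method uses $n\ge1$ gradients at points of $C$ to produce $x'\in C$ with $f(x')-f^*\le2\operatorname{dist}(x,U)^2/(\nu n^2)$.*

The next lemma is a Hilbert space form of Bruck's principle [19] that averages of approximate fixed points are approximate fixed points.

**Lemma 4.** *If $x=\sum_i\theta_iz_i$ is a convex combination, then*
$$\|D_kx\|\le\Big(\sum_i\theta_i\|D_kz_i\|^2\Big)^{1/2}+\Big(\sum_i\theta_i\langle D_kz_i,z_i-x\rangle\Big)^{1/2},$$
*and the last sum is nonnegative.*

*Proof.* By (6) and $\sum_i\theta_i(z_i-x)=0$, the last sum is at least $\sum_i\theta_i\|D_kz_i-D_kx\|^2$. Now apply Minkowski's inequality. ∎

**Lemma 5.** *Let $K'\subset K$ be nonempty closed convex sets, $z=P_Ku$ and $z'=P_{K'}u$. Then $\|z'-z\|^2\le\|z'-u\|^2-\|z-u\|^2$.*

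*Proof.* This is equivalent to $\langle z-u,z'-z\rangle\ge0$, which holds because $z'\in K$. ∎

**Lemma 6.** *Let $S:H\to H$ be nonexpansive and $r>0$. Then $T=(3I+S)/4$ equals $T_r^F$ for a bifunction $F$ on $H\times H$ satisfying (A1)–(A4).*

*Proof.* The mapping $T$ is firmly nonexpansive and $\frac12$-strongly monotone, so it is bijective with a Lipschitz inverse. Thus $B=T^{-1}-I$ is Lipschitz and monotone. Take $F(x,y)=r^{-1}\langle Bx,y-x\rangle$. ∎

## 3. Main Result

We first describe the scheme.

**Algorithm 7.** The data are an anchor $u\in H$, a threshold $a>0$ and integers $J,m\ge1$.

Run the method of Lemma 3 for $Jm$ steps from $P_Cu$, and let $\lambda$ be the value of $f$ at its output. Put $K=C$. The set $K$ only shrinks, and $z$ always denotes $P_Ku$ for the current $K$.

An *inspection* repeats the following operation as long as no system call has yet been made, or $z$ is farther than $a$ from the point of the latest system call. Make a system call at $q=z$, obtain $w$, and intersect $K$ with
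$$\{p:\langle q-w,p-w\rangle\le0\}.$$

Perform $J$ consecutive rounds. Each round starts with $v_0=z_0=z$ and does the following for $t=1,\dots,m$, where $\alpha_t=2/(t+1)$.

1. Make a gradient call at $y_t=(1-\alpha_t)v_{t-1}+\alpha_tz_{t-1}$.
2. Intersect $K$ with $\{p:f(y_t)+\langle\nabla f(y_t),p-y_t\rangle\le\lambda\}$, and carry out an inspection.
3. Put $z_t=z$ and $v_t=(1-\alpha_t)v_{t-1}+\alpha_tz_t$.

Output $v_m$ from a round in which $s^2=\|z_m-u\|^2-\|z_0-u\|^2$ is smallest.

**Theorem 8.** *Let $\operatorname{dist}(u,\Omega)\le R$ with $R>0$. Algorithm 7 makes at most $\lceil R^2/a^2\rceil$ system calls and $2Jm+1$ gradient calls. Its output $x\in C$ satisfies*
$$\rho(x)\le3a+\Big(\frac{3aR}{\sqrt J}\Big)^{1/2},\qquad f(x)-f^*\le\frac{4R^2}{\nu Jm^2}, \tag{9}$$
$$\langle x-u,x-p\rangle\le0,\qquad\forall p\in\Omega. \tag{10}$$
*If $m=1$, or if $\rho$ is convex, then $\rho(x)\le3a$.*

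*Proof.* We proceed in four steps.

*Step 1. The number of calls.* By (7), (8) and $\lambda\ge f^*$, every half-space used contains $\Omega$. Hence $z$ is always defined and $\|z-u\|\le R$. Consecutive system calls are made at points more than $a$ apart. If there are $n$ calls, Lemma 5 gives $(n-1)a^2<R^2$. The gradient count is clear.

Lemma 5 also shows that the numbers $s^2$ of the $J$ rounds are nonnegative and have sum at most $R^2$. In the selected round, therefore,
$$\sum_{t=1}^m\|z_t-z_{t-1}\|^2\le s^2,\qquad\max_t\|z_t-z_0\|\le s,\qquad s\le\frac R{\sqrt J}. \tag{11}$$

*Step 2. We show that $\rho(z_t)\le3a$ for $t\ge1$.* At the end of an inspection, let $(q,w)$ belong to the latest system call. Then $\|z-q\|\le a$ and $\langle q-w,z-w\rangle\le0$. Thus
$$\|q-w\|^2\le\langle q-w,q-z\rangle\le a\|q-w\|.$$
So $\rho(q)\le2a$, and $\rho(z)\le3a$ because $\rho$ is $1$-Lipschitz.

*Step 3. The objective value.* We have $v_t-y_t=\alpha_t(z_t-z_{t-1})$, and $z_t$ lies in the half-space defined at $y_t$. By (8),
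$$f(v_t)\le(1-\alpha_t)f(v_{t-1})+\alpha_t\lambda+\frac{\alpha_t^2}{2\nu}\|z_t-z_{t-1}\|^2.$$
Subtract $\lambda$, multiply by $t(t+1)$ and sum over $t$. By (11),
$$m(m+1)\big(f(v_m)-\lambda\big)\le\frac{2R^2}{\nu J}.$$
Lemma 3 gives $\lambda-f^*\le2R^2/(\nu J^2m^2)$, and the second estimate in (9) follows.

*Step 4. The residual and (10).* Since $\alpha_1=1$, the output is a convex combination $x=\sum_{t=1}^m\theta_tz_t$. By (11),
$$\sum_t\theta_t\|z_t-x\|^2\le\sum_t\theta_t\|z_t-z_0\|^2\le s^2.$$
Lemma 4 and Step 2 give $\|D_kx\|\le3a+\sqrt{3as}$ for every $k$. This proves (9). If $m=1$ or $\rho$ is convex, Step 2 gives $\rho(x)\le3a$ directly.

Each $z_t$ is the projection of $u$ onto a set containing $\Omega$, so $\langle z_t-u,z_t-p\rangle\le0$ for $p\in\Omega$. The left side is convex in $z_t$, which yields (10). ∎

Repeating the scheme selects the same solution as in [1], with no summability conditions on the parameters.

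**Theorem 9.** *Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $V:C\to H$ be $l$-Lipschitzian. Let $\mu,\gamma>0$ satisfy $\gamma l<\mu(\bar\gamma-\mu\|A\|^2/2)$. Given $x_1\in C$, let $x_{n+1}$ be the output of Algorithm 7 with parameters $a_n,J_n,m_n$ and anchor*
$$u_n=(I-\mu A+\gamma V)x_n.$$
*If $a_n\to0$ and $J_nm_n\to\infty$, then $\{x_n\}$ converges strongly to the solution $x^*$ of (3). Theorem 8 applies at every stage with the same $R$.*

*Proof.* The mapping $W=I-\mu A+\gamma V$ is a contraction with constant $\kappa=1-\mu(\bar\gamma-\mu\|A\|^2/2)+\gamma l$. The point $x^*$ is the unique fixed point of $P_\Omega W$.

*Step 1. Boundedness.* Choose $R>0$ with $\|x_1-x^*\|\le R$ and $\|Wx^*-x^*\|\le(1-\kappa)R$. By (10),
$$\|x_{n+1}-x^*\|^2\le\langle Wx_n-x^*,x_{n+1}-x^*\rangle. \tag{12}$$
Induction gives $\|x_{n+1}-x^*\|\le\|u_n-x^*\|\le R$.

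*Step 2. Convergence.* By (9), $\rho(x_n)\to0$ and $f(x_n)\to f^*$. Lemma 2 and weak lower semicontinuity of $f$ place every weak cluster point in $\Omega$. By (3),
$$\limsup_n\langle Wx^*-x^*,x_n-x^*\rangle\le0.$$
Now (12) shows that $d=\limsup_n\|x_n-x^*\|$ satisfies $d^2\le\kappa d^2$. Hence $d=0$. ∎

We now show that the balance in (9) cannot be improved. A *method with budget $(N,N_0)$*, where $N,N_0\ge1$ are integers, is given $C,u,R,\nu,\varepsilon,\delta$. It makes at most $N$ system calls and $N_0$ gradient calls, adaptively and in any order, and then outputs a point.

Deterministic methods are unrestricted. A randomized method must keep its queries and output in a bounded set, which may depend on the given data and the budget. A method *succeeds* if it returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$ on every instance with $\operatorname{dist}(u,\Omega)\le R$.

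**Theorem 10.** *Let $0<\varepsilon,\eta\le R$, with $\eta$ and $s_N$ as in (4).*

*(i) If $N\ge36R^2/\varepsilon^2$ and $N_0\ge600R^2/(\eta s_N)$, then Algorithm 7 with suitable parameters succeeds within budget $(N,N_0)$.*

*(ii) Let $C=H$ be infinite-dimensional. Every successful method with budget $(N,N_0)$ satisfies*
$$N\ge\frac{R^2}{256\,\varepsilon^2},\qquad N_0\ge\frac{R^2}{2\cdot10^6\,\eta\,s_N}.$$
*This holds even for finite systems in which each system call selects an exactly most violated member and discloses its entire bifunction.*

*Proof.* Step 1 proves (i), and Steps 2–5 prove (ii).

*Step 1. Choice of parameters.* Take $a=R/\sqrt N$. There are then at most $N$ system calls, and $3a\le\varepsilon/2$.

If $\varepsilon^2\sqrt N/R<\eta$, then $s_N=\eta$. Take $m=1$ and $J=\lceil4R^2/\eta^2\rceil$. Theorem 8 gives an $(\varepsilon,\delta)$-solution with at most $11R^2/\eta^2$ gradient calls.

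Otherwise $\eta\le s_N\le R$ and $as_N\le\varepsilon^2$. Take $J=\lceil144R^2/s_N^2\rceil$ and $m=\lceil s_N/\eta\rceil$. Then
$$\frac{3aR}{\sqrt J}\le\frac{\varepsilon^2}4,\qquad\frac{4R^2}{Jm^2}\le\eta^2,\qquad2Jm+1\le\frac{581R^2}{\eta s_N},$$
and Theorem 8 applies again.

*Step 2. A family of instances.* We may assume that $u=0$. From now on put $a=R/(4\sqrt N)$. Fix integers $J,\ell\ge1$ and a number $\sigma$ with
$$\sigma\ge a,\qquad4J\sigma^2\le R^2. \tag{13}$$
Put $n=2J\ell$ and $\Delta=\sigma/\sqrt\ell$. Choose $\omega>0$ with $(3N+4)\omega<a$ and $80\ell\omega\le\Delta$.

Let $b,d_1,\dots,d_{N+1},e_1,\dots,e_n$ be orthonormal. For $x\in H$ write $x_t=\langle x,e_t\rangle$ if $1\le t\le n$, and $x_t=\Delta$ if $t\le0$. For $0\le i\le J$ define the blocks and block variables
$$I_i=\{(2i-1)\ell+1,\dots,2i\ell\},\qquad\xi_i=\ell^{-1/2}\sum_{t\in I_i}x_t.$$
Then $\xi_0=\sigma$. For $i\ge1$ we have $\xi_i=\langle x,w_i\rangle$, where $w_i=\ell^{-1/2}\sum_{t\in I_i}e_t$ is a unit vector.

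Put $a_j=2a-3j\omega$ and
$$g(\xi)=a\min\{1,(1-\xi/\sigma)_+\},\qquad h(\xi)=\sqrt{a/\sigma}\,\big(\min\{\xi-\sigma/4,\ \sigma-\xi\}\big)_+.$$
Define
$$f(x)=\frac1{8\nu}\sum_{t=1}^n(x_{t-1}-x_t-2\omega)_+^2,$$
$$Q_jx=x+(a_j-\langle x,d_j\rangle)_+\,d_j-\langle x,b\rangle b\qquad(1\le j\le N+1),$$
$$S_ix=x+g(\xi_i)w_i+\big(h(\xi_i)-\langle x,b\rangle\big)b\qquad(1\le i\le J).$$
The mappings $S_i$ will forbid intermediate values of the block variables. The mappings $Q_j$ will conceal the $S_i$ from the method.

The function $f$ is convex with a $(1/\nu)$-Lipschitz gradient. By the Baillon–Haddad theorem [17], $\nabla f$ is $\nu$-inverse strongly monotone. Each $Q_j$ is a metric projection.

The mapping $S_i$ is the identity on $\{w_i,b\}^\perp$. On the plane spanned by $w_i$ and $b$ it acts by $(\xi,y)\mapsto(\xi+g(\xi),h(\xi))$. Outside $[0,\sigma]$ we have $g'=h'=0$, and almost everywhere inside,
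$$(1+g')^2+(h')^2\le(1-a/\sigma)^2+a/\sigma\le1.$$
So $S_i$ is nonexpansive.

By Lemma 6, the mappings $(3I+Q_j)/4$ and $(3I+S_i)/4$ are the resolvents of a finite system (1). System calls return a most violated member, with ties broken in a fixed order.

The point $p=\sum_ja_jd_j+\Delta\sum_te_t$ is fixed by all these mappings, and $f(p)=0$. Thus $p\in\Omega$, and
$$\|p\|^2\le4(N+1)a^2+2J\sigma^2\le R^2.$$

*Step 3. Two properties of the instances.* First,
$$\xi_{i-1}-\xi_i\ge\frac\sigma4\ \text{ for some }i\quad\Longrightarrow\quad\nu f(x)\ge\frac{\sigma^2}{400\ell^2}. \tag{14}$$
Indeed, some $t\in I_i$ then has $x_{t-2\ell}-x_t\ge\Delta/4$. The $2\ell$ numbers $(x_{t'-1}-x_{t'}-2\omega)_+$ with $t-2\ell<t'\le t$ have sum at least $\Delta/4-4\ell\omega\ge\Delta/5$. Those with $t'\le0$ vanish. The Cauchy–Schwarz inequality gives (14).

Second,
$$a\sigma>1024\varepsilon^2\ \text{ and }\ \rho(x)\le\varepsilon\quad\Longrightarrow\quad\xi_i\notin\Big[\frac\sigma2,\frac{3\sigma}4\Big]\ \text{ for all }i. \tag{15}$$
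Indeed, the $b$-components of the residuals give $|\langle x,b\rangle|\le4\varepsilon$ and $|h(\xi_i)-\langle x,b\rangle|\le4\varepsilon$ for $i\ge1$. Hence $h(\xi_i)\le8\varepsilon$. On the interval in (15), however, $h\ge\sqrt{a\sigma}/4>8\varepsilon$.

*Step 4. What a method can learn.* We claim that, for a successful method, some choice of the vectors and some run produce an $(\varepsilon,\delta)$-solution $x$ such that
$$|\langle x,d_{N+1}\rangle|\le\omega,\qquad\text{and}\qquad\xi_J\le\sigma/4\ \text{ if }N_0\le J\ell. \tag{16}$$

Consider the following simulated run, in which $b$ is known from the start.

- At the $j$th system call, disclose $d_j$. Answer using only $Q_1,\dots,Q_j$ and those $S_i$ whose blocks have been disclosed.
- At a gradient call, disclose the first undisclosed $e_t$, if there is one. If $t$ lies in a block, disclose that whole block. Answer using only the terms of $f$ that involve no undisclosed vector.

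Call a query or the output *blind* if its inner product with every vector undisclosed at the moment it is chosen has modulus at most $\omega$. We check that the simulated answer to a blind query $x$ is the true answer.

At a gradient call, every omitted term involves two coordinates of modulus at most $\omega$. That term and its gradient therefore vanish.

At the $j$th system call, put $y=\langle x,b\rangle$. Then
$$\|x-Q_jx\|^2\ge y^2+(a_j-\omega)^2.$$
For $j'>j$ we have $\|x-Q_{j'}x\|^2\le y^2+(a_{j'}+\omega)^2$, which is strictly smaller. For an undisclosed block we have $|\xi_i|\le\omega\sqrt\ell\le\sigma/4$. Hence $h(\xi_i)=0$ and $\|x-S_ix\|^2\le y^2+a^2$. This is strictly smaller too, because $a_j-\omega>a$. No omitted member is therefore most violated.

For a deterministic method, choose each vector when it is disclosed, orthogonal to all queries so far and to all earlier vectors. At the end, choose the remaining vectors orthogonal to these and to the output. All queries and the output are then blind.

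For a randomized method, let $L$ bound the norms of its points. Draw the $n'=n+N+1$ vectors uniformly without replacement from an orthonormal set of size $D$ in $b^\perp$. A point of norm at most $L$ has at most $L^2/\omega^2$ coordinates of modulus greater than $\omega$. Each point of the simulated run depends only on the random seed and the vectors already disclosed. So the probability that some point is not blind is at most
$$\frac{(N+N_0+1)\,n'L^2}{\omega^2(D-n')},$$
which is less than $1/2$ for large $D$. Since the method succeeds with probability at least $1/2$, some true run is both successful and blind throughout.

In either case $d_{N+1}$ is never disclosed. The $J\ell$ indices in $\{1,\dots,n\}$ that lie outside the blocks all precede $I_J$, and each needs its own gradient call. Thus $I_J$ remains undisclosed if $N_0\le J\ell$. This proves (16).

*Step 5. The lower bounds.* First take $J=1$, $\sigma=R/2$ and $\ell=N_0$, which satisfy (13). By (16),
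$$4\varepsilon\ge\|x-Q_{N+1}x\|\ge a_{N+1}-\omega>a.$$
Also $\xi_0-\xi_1\ge3\sigma/4$, so (14) gives $\eta\ge\sigma/(20\ell)$. Hence
$$N\ge\frac{R^2}{256\varepsilon^2},\qquad N_0\ge\frac R{40\eta}. \tag{17}$$

Next put
$$\sigma=\max\{21\eta,\ 5000\,\varepsilon^2\sqrt N/R\}.$$
Then $a\sigma\ge1250\varepsilon^2$, and $\sigma\ge a$ because $a\le4\varepsilon$. We show that
$$N_0\ge\frac{R^2}{336\,\eta\sigma}. \tag{18}$$
If $\sigma>R/2$, this follows from (17).

Otherwise take $J=\lfloor R^2/(4\sigma^2)\rfloor$ and $\ell=\lfloor\sigma/(21\eta)\rfloor$. These are positive integers, (13) holds, and $J\ell\ge R^2/(336\eta\sigma)$. Suppose that $N_0\le J\ell$. The solution in (16) has $\xi_0=\sigma$ and $\xi_J\le\sigma/4$. By (15), no $\xi_i$ lies in $[\sigma/2,3\sigma/4]$, so some difference $\xi_{i-1}-\xi_i$ exceeds $\sigma/4$. By (14),
$$\nu f(x)\ge\frac{441}{400}\eta^2>\nu\delta,$$
a contradiction. This proves (18).

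If $s_N=R$, the asserted bound on $N_0$ follows from (17). If $s_N<R$, it follows from (18), since then $\sigma\le5000s_N$. ∎

**Remark 11.** (a) If $\eta\le\varepsilon$, then (17) gives $s_N\le16\varepsilon^2\sqrt N/R$. Under the hypotheses of Theorem 10(ii), there is thus an absolute constant $c>0$ with
$$N\,N_0^2\ge c\,\frac{R^6}{\varepsilon^4\,\nu\delta}. \tag{19}$$

(b) The lower bound persists if the method may also evaluate any prescribed finite number of resolvents at indices of its own choice. Take $\Gamma=\mathbb N$, pad the system with zero bifunctions, and disclose each nontrivial index together with its vectors. For a deterministic method, choose indices it has not yet named. For a randomized method, draw them from a sufficiently large finite set.

(c) If $\rho$ is convex, for example if all the resolvents are affine, Theorem 8 with $J=1$ gives $N=O(R^2/\varepsilon^2)$ and $N_0=O(R/\eta)$ together. The trade-off is therefore caused by the nonconvexity of the sets $\{\rho\le\varepsilon\}$, even though $\Omega$ is convex.

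Finally, we return to the setting of [1], where $\Gamma=\{1,\dots,M\}$ and each $T_k$ can be evaluated separately. The following scheme, in the spirit of the sliding methods [7, 8], runs the resolvents and the gradient on separate clocks.

Fix $u\in C$ and integers $n,m\ge1$. Partition $[0,1)$ in two ways, into the intervals
$$E_j=\Big[\frac{j-1}n,\frac jn\Big)\quad(1\le j\le n),\qquad E'_t=\Big[\frac{(t-1)^2}{m^2},\frac{t^2}{m^2}\Big)\quad(1\le t\le m).$$
Put $w_0=v_0=x_0=u$ and $\beta_t=m^2/(2t-1)$. For $\tau\in E_j\cap E'_t$ define
$$y_t=\frac{(t-1)^2x_{t-1}+(2t-1)v_{t-1}}{t^2},\qquad z(\tau)=P_C\,\frac{nw_{j-1}+\beta_tv_{t-1}+2u-\frac{\nu m^2}4\nabla f(y_t)}{n+\beta_t+2}. \tag{20}$$
Here $q_j$, $v_t$ and $x_t$ are the means of $z$ over $E_j$, $E'_t$ and $[0,t^2/m^2)$, and $w_j=M^{-1}\sum_kT_kq_j$. The function $z$ is constant on each of at most $n+m-1$ intervals, and its values are computed in order.

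**Theorem 12.** *Let $\operatorname{dist}(u,\Omega)\le R$. Scheme (20) uses $m$ gradients and at most $n$ evaluations of each $T_k$. Its output $x=x_m\in C$ satisfies*
$$\rho(x)\le4R\sqrt{M/n},\qquad f(x)-f^*\le\frac{8R^2}{\nu m^2}.$$
*For fixed $M$ and $\varepsilon,\eta\le R$, it therefore finds an $(\varepsilon,\delta)$-solution with $O(R^2/\varepsilon^2)$ resolvents and $O(R/\eta)$ gradients.*

*Proof.* Put $b_j=q_j-w_j$ and $\Phi(p)=\sum_j\langle b_j,q_j-p\rangle$.

*Step 1. A basic inequality.* For $p\in C$, the projection in (20) gives
$$\Big\langle\tfrac{\nu m^2}4\nabla f(y_t)+\beta_t(z-v_{t-1})+n(z-w_{j-1})+2(z-u),\ z-p\Big\rangle\le0.$$
Integrate over $[0,1)$ and apply Jensen's inequality to the quadratic terms:
$$\sum_t\Big[\tfrac{\nu(2t-1)}4\langle\nabla f(y_t),v_t-p\rangle+\langle v_t-v_{t-1},v_t-p\rangle\Big]+\sum_j\langle q_j-w_{j-1},q_j-p\rangle+2\langle x-u,x-p\rangle\le0.$$
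Since $t^2(x_t-y_t)=(2t-1)(v_t-v_{t-1})$, (8) yields
$$t^2f(x_t)\le(t-1)^2f(x_{t-1})+(2t-1)\big(f(p)+\langle\nabla f(y_t),v_t-p\rangle\big)+\tfrac2\nu\|v_t-v_{t-1}\|^2.$$
We also have
$$\langle v_t-v_{t-1},v_t-p\rangle=\tfrac12\|v_t-v_{t-1}\|^2+\tfrac12\|v_t-p\|^2-\tfrac12\|v_{t-1}-p\|^2,$$
$$\langle q_j-w_{j-1},q_j-p\rangle\ge\langle b_j,q_j-p\rangle-\tfrac12\|b_j\|^2+\tfrac12\|w_j-p\|^2-\tfrac12\|w_{j-1}-p\|^2.$$
Combining these and telescoping, we obtain
$$\tfrac{\nu m^2}4\big(f(x)-f(p)\big)+\Phi(p)-\tfrac12\sum_j\|b_j\|^2+2\langle x-u,x-p\rangle\le\|u-p\|^2. \tag{21}$$

*Step 2. Two choices of $p$.* Let $p=P_\Omega u$. By convexity and (6),
$$\sum_j\|b_j\|^2\le\frac1M\sum_{j,k}\|D_kq_j\|^2\le\Phi(p).$$
Since $2\langle x-u,x-p\rangle\ge\|x-u\|^2-\|u-p\|^2$, (21) gives
$$\tfrac{\nu m^2}4\big(f(x)-f^*\big)+\tfrac12\Phi(p)+\|x-u\|^2\le2R^2.$$
This proves the bound on $f$ and shows that $\Phi(p)\le4R^2$. Applying (21) with $x$ in place of $p$ gives
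$$\Phi(x)\le\tfrac12\Phi(p)+\|x-u\|^2\le2R^2.$$

*Step 3. The residual.* Apply Lemma 4 to $x=n^{-1}\sum_jq_j$. Both radicands are nonnegative, and their sums over $k$ are at most $M\Phi(p)/n$ and $M\Phi(x)/n$. Hence $\|D_kx\|\le(2+\sqrt2)R\sqrt{M/n}$ for every $k$. ∎

We do not claim that the dependence on $M$ in Theorem 12 is optimal. By Remark 11(b), no bound independent of $M$ can hold for the total number of resolvents at these two orders.

## 4. Numerical Illustration

**Example 13.** Let $R=\nu=1$ and $a=N^{-1/2}$. Table 1 lists four parameter choices for Algorithm 7. By Theorem 8, each guarantees $\rho(x)<5\cdot10^{-3}$ and $f(x)-f^*\le4\cdot10^{-6}$. The entries are the proved worst-case bounds, not results of an experiment.

**Table 1.** Four budgets with the same guarantee.

| $J$ | $m$ | system calls $N$ | gradient calls $2Jm+1$ |
|---|---|---|---|
| $10^6$ | $1$ | $10^6$ | $2\,000\,001$ |
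| $10^4$ | $10$ | $10^8$ | $200\,001$ |
| $10^2$ | $10^2$ | $10^{10}$ | $20\,001$ |
| $1$ | $10^3$ | $10^{12}$ | $2\,001$ |

Each tenfold saving in gradients costs a hundredfold increase in system calls. By (19), this exchange rate is optimal up to constants.

More generally, fix $\theta\in[0,1]$ and apply Theorem 9 with
$$a_n=2^{-(1+\theta)n},\qquad J_n=\lceil4^{(1-\theta)n}\rceil,\qquad m_n=\lceil2^{\theta n}\rceil.$$
The sequence converges strongly to $x^*$. It reaches an $(\varepsilon,\varepsilon^2)$-solution after a total of $O(\varepsilon^{-2-2\theta})$ system calls and $O(\varepsilon^{-2+\theta})$ gradient calls.

Suppose that one gradient call costs as much as $\chi$ system calls, where $1\le\chi\le\varepsilon^{-3}$. By Theorem 10, the least worst-case total cost $N+\chi N_0$ has order $\chi^{2/3}\varepsilon^{-2}$. When $1\ll\chi\ll\varepsilon^{-3}$, neither the unaccelerated scheme nor the fully accelerated scheme attains it.
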